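\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{Zeta zeros of hyperelliptic curves in Wasserstein metric,\\[1mm] and the Katz--Sarnak laws over slowly growing fields}}

\vspace{6mm}

{\footnotesize \textbf{Keywords:} hyperelliptic ensemble, symplectic random matrix, optimal transport,\\ level spacing, homological stability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
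Let $D$ be a uniformly random monic squarefree polynomial of degree $2g+1$ over $\mathbb{F}_q$, with $q$ odd. We compare the zeros of the zeta function of $y^2=D(x)$ with the eigenvalues of a Haar distributed matrix in $\mathrm{USp}(2g)$, assuming no relation between $q$ and $g$. After centering and scaling, the squared quadratic Wasserstein distance from the zeros to uniformity has the mean, the variance and the distribution function of Borda's symplectic limit variable up to an error $O(q^{-\delta}+g^{-\delta})$, with a universal $\delta>0$. The same bound holds for the expected discrepancy between the spacings of the zeros and the GUE law. The spacing theorem of Katz and Sarnak for this family, in which $q\to\infty$ before $g\to\infty$, thus holds however slowly $q$ tends to infinity. We also find the $n$-level densities with sharp cutoffs for $n\le\delta\log q$, with a power saving in $q$ that is uniform in $g$. For fixed $q$ these error terms do not tend to zero. The proofs use known results on the homology of braid groups.
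\end{abstract}

\section{Introduction}

One of the main reasons for studying the eigenvalues of compact classical groups is that they are expected to describe the zeros of $L$-functions. The strongest evidence comes from curves over finite fields. Katz and Sarnak \cite{KS} proved that for most hyperelliptic curves of genus $g$ over $\mathbb{F}_q$, the spacings between the zeros of the zeta function follow the GUE law, provided that first $q\to\infty$ and then $g\to\infty$. The order of the limits comes from Deligne's equidistribution theorem, in which the available bounds for the constants are at least exponential in $g$. The analogy with number fields calls for the opposite regime, where $g$ is much larger than $q$. We refer to \cite{KS2} for the conjectures in that regime.

Borda \cite{BO} measured the regularity of the spectrum of a random matrix by its distance to uniformity in the quadratic Wasserstein metric, and found the expected value, the variance and the limit law of the squared distance. The unitary limit law appears in a different language in the work of Bao and He \cite{BH}. For zeros of $L$-functions this statistic is a demanding test of the random matrix model. Its fluctuations come from the global scale, whereas its constant term depends on the pair correlation at all frequencies.

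In this paper, we prove both Borda's law and the spacing law for hyperelliptic curves, with error terms that require no relation between $q$ and $g$.

We use the following notation. Let $q$ be an odd prime power, $g\ge1$, $N=2g$ and $G=\mathrm{USp}(2g)$. We write the eigenvalues of $A\in G$ as $e^{\pm i\theta_j}$ with $0\le\theta_1\le\dots\le\theta_g\le\pi$. Let $\mu_A$ be the empirical probability measure of these $N$ points, and $\lambda_{\mathbb T}$ the uniform probability measure on the unit circle. The metric $W_2$ is taken with respect to arc length. Borda's result is that for a Haar distributed $A$, as $g\to\infty$,
\[
Y:=N^2W_2^2(\mu_A,\lambda_{\mathbb T})-2\log N-c_0\ \overset{d}{\to}\ \xi:=2\sum_{k=1}^\infty\frac{X_k^2-\one_{\{k\text{ even}\}}(2/\sqrt k)X_k-1}{k}.
\]
Here $c_0=2\gamma+2+\pi^2/12$, where $\gamma$ is Euler's constant, and the $X_k$ are i.i.d.\ standard Gaussians. The variable $\xi$ has mean zero and variance $\sigma_0=4\pi^2/3+2\zeta(3)$.

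Let $\mathcal H$ be the set of monic squarefree $D\in\mathbb F_q[x]$ of degree $2g+1$, and let $\chi_D(f)=(D/f)$ be the Jacobi symbol. By Weil's theorem, the numerator of the zeta function of $y^2=D(x)$ is
\[
\sum_{f\text{ monic}}\chi_D(f)u^{\deg f}=\det(I-u\sqrt q\,\Theta_D)
\]
for a conjugacy class $\Theta_D$ in $G$. We write $\PP_q$, $\E_q$, $\Var_q$ when $A=\Theta_D$ with $D$ uniform in $\mathcal H$, and $\PP_G$, $\E_G$, $\Var_G$ when $A$ is Haar distributed.

Theorems \ref{meantheorem}--\ref{spacingtheorem} hold with a universal constant $\delta>0$ and universal implied constants. We begin with the Wasserstein distance.

\begin{thm}\label{meantheorem}
For every odd prime power $q$ and every $g\ge1$,
\[
\begin{split}
N^2\,\E_q W_2^2(\mu_A,\lambda_{\mathbb T})&=2\log N+c_0+O(q^{-\delta}+g^{-\delta}),\\
N^4\Var_q W_2^2(\mu_A,\lambda_{\mathbb T})&=\sigma_0+O(q^{-\delta}+g^{-\delta}).
\end{split}
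\]
\end{thm}

\begin{thm}\label{limittheorem}
For every odd prime power $q$ and every $g\ge1$,
\[
\sup_{x\in\mathbb R}\left|\PP_q\big(N^2W_2^2(\mu_A,\lambda_{\mathbb T})-2\log N-c_0\le x\big)-\PP(\xi\le x)\right|\ll q^{-\delta}+g^{-\delta}.
\]
\end{thm}

In particular, $N^2W_2^2-2\log N$ is tight over every fixed field of odd order. If $S(\theta)=\pi^{-1}\operatorname{Im}\Tr\log(I-e^{-i\theta}A)$ denotes the usual argument function, then $N^2W_2^2=2\pi\int_0^{2\pi}S(\theta)^2\,d\theta$. The first formula in Theorem \ref{meantheorem} is thus a counterpart of Goldston's formula \cite{GO} for the mean square of $S(t)$ for the Riemann zeta function, whose constant term is known only under hypotheses on the pair correlation of the zeros.

Our next two results concern the scale of individual zeros. Given functions $f_1,\dots,f_n$ on $[0,\pi]$, let
\[
R(f_1,\dots,f_n)=\sum_{\substack{j_1,\dots,j_n=1\\ \text{pairwise distinct}}}^g f_1(\theta_{j_1})\cdots f_n(\theta_{j_n}).
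\]

\begin{thm}\label{leveltheorem}
Let $q$ be an odd prime power, $g\ge1$ and $1\le n\le\delta\log q$. For any intervals $I_1,\dots,I_n\subseteq[0,\pi]$,
\[
\left|\E_qR(\one_{I_1},\dots,\one_{I_n})-\E_GR(\one_{I_1},\dots,\one_{I_n})\right|\le q^{-\delta}\prod_{i=1}^n(n+g|I_i|).
\]
\end{thm}

The intervals may lie anywhere, so this covers both the low-lying zeros and those in the bulk. Let $\nu$ be the GUE spacing law, that is, the distribution of the gap between consecutive points of the sine process of unit density. Set $s_j=(g/\pi)(\theta_{j+1}-\theta_j)$ and
\[
\disc(A)=\sup_{s\ge0}\left|\frac1g\#\{1\le j<g: s_j\le s\}-\nu([0,s])\right|.
\]

\begin{thm}\label{spacingtheorem}
Let $q$ be an odd prime power and $g\ge1$.
\begin{enumerate}
\item[(i)] If $J\subseteq[0,\pi]$ is a union of at most two intervals, then
\[
\PP_q(\text{no }\theta_j\text{ lies in }J)=\PP_G(\text{no }\theta_j\text{ lies in }J)+O(q^{-\delta}).
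\]
\item[(ii)] We have $\E_q\disc(A)\ll q^{-\delta}+g^{-\delta}$.
\end{enumerate}
\end{thm}

Part (i) with $J=[0,x]$ gives the law of the lowest zero. Part (ii) replaces the iterated limit of Katz and Sarnak by an unrestricted double limit: almost all curves in the family have GUE spacings even if $q$ grows like $\log\log g$. We do not prove that $\disc(A)$ tends to zero, or that $Y$ has a limit law, when $q$ is fixed.

These results rest on one comparison theorem. Let $p_k=\Tr(A^k)$. For $X\ge1$, let $\mathcal P(X)$ be the real linear span of $1$ and of all products $p_{k_1}\cdots p_{k_r}$, with $r,k_1,\dots,k_r\ge1$, for which
\begin{equation}\label{cross}
\prod_{i=1}^r\Big(2+\frac{k_i}{g}\Big)\le X.
\end{equation}
Throughout, $\kappa=1/2000$. We have not tried to optimize any exponent.

\begin{thm}\label{comparisontheorem}
For every odd prime power $q$, every $g\ge1$ and every $F\in\mathcal P(q^\kappa)$,
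\[
|\E_qF-\E_GF|\le q^{-1/4}\sqrt{\Var_GF}.
\]
\end{thm}

Statistics that concentrate under the Haar measure can therefore be evaluated exactly in the limit over a fixed large field. For instance, almost every curve satisfies Montgomery's pair correlation conjecture for Fourier supports up to a power of $q$.

\begin{cor}\label{paircorollary}
Fix an odd prime power $q$ with $q^{\kappa/4}\ge3$, and an even continuous real function $\phi$ supported in $[-q^{\kappa/4}/6,\,q^{\kappa/4}/6]$. As $g\to\infty$,
\[
\E_q\left(\frac1{N^2}\sum_{k\in\mathbb Z}\phi\Big(\frac kN\Big)p_k^2-\phi(0)-\int_{\mathbb R}\phi(x)\min\{|x|,1\}\,dx\right)^2\to0.
\]
\end{cor}

Let us compare these statements with earlier work in large genus. Faifman and Rudnick \cite{FR} proved a central limit theorem for the number of zeros in arcs much longer than the mean spacing. On the scale of the mean spacing, analytic methods give the one-level density for Fourier support in $(-2,2)$ \cite{RU}, the $n$-level density for total support less than $2$ \cite{ERR}, and the averaged pair correlation in Montgomery's range \cite{BF}. These results hold for every odd $q$, but the restricted supports do not determine the spacings. For $n$-level formulas based on the ratios conjecture see \cite{AS}, and for nonvanishing at a given point see \cite{ELS}. Kowalski and Untrau \cite{KU} proved a Wasserstein form of Deligne's theorem for a fixed family.

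Our geometric input is the computation of the stable homology of braid groups with symplectic coefficients by Bergstr\"om, Diaconu, Petersen and Westerland \cite{BDPW}, together with the uniform stable range of Miller, Patzt, Petersen and Randal-Williams \cite{MPPRW}. These were developed to evaluate moments of central values. The work closest to ours is that of Wang \cite{WA}. He used the same input to evaluate ratios of a fixed number of $L$-functions, with the denominators off the critical line. He deduced the one-level density for any fixed compact Fourier support, once $q$ is large in terms of the support. We borrow from his argument the idea of bounding a stable Betti number in a genus where it has just become stable.

The proof of Theorem \ref{comparisontheorem} starts from the fact that a product of $r$ traces involves only Young diagrams with at most $r$ boxes on the diagonal. Two features of the theorem matter for the applications. Its error term is a Haar standard deviation, so no arithmetic main terms have to be computed. Moreover, \eqref{cross} restricts the product of the frequencies rather than their maximum. This is what gives a power saving in Theorem \ref{spacingtheorem}, where inclusion--exclusion requires correlations of order comparable to $\log q$.

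\section{Preliminaries}

Implied constants and the constants $C,c>0$ are universal unless indicated otherwise. For a function on $G$, the norm $\|\cdot\|_p$ refers to the Haar measure, and $\|F\|_{2,q}=(\E_qF^2)^{1/2}$. The Fourier formula for $W_2$ on the circle \cite{GR,BO} gives
\begin{equation}\label{fourier}
N^2W_2^2(\mu_A,\lambda_{\mathbb T})=2\sum_{k=1}^\infty\frac{p_k^2}{k^2}.
\end{equation}

\subsection{Estimates under the Haar measure}

Let $\varphi_a(x)=\sqrt2\sin(ax)$, and let $\Pi$ be the orthogonal projection of $L^2([0,\pi],dx/\pi)$ onto the span of $\varphi_1,\dots,\varphi_g$. Under $\PP_G$ the angles form a determinantal point process whose kernel $\mathcal K(x,y)=\sum_{a\le g}\varphi_a(x)\varphi_a(y)$ is that of $\Pi$, see \cite[Chapter 3]{ME}.

\begin{lem}\label{momentlemma}
If $f_1,\dots,f_n$ are measurable and $|f_i|\le B$, then
\[
\|R(f_1,\dots,f_n)\|_1\le\prod_{i=1}^n g\!\int_0^\pi\!|f_i|,\qquad
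\|R(f_1,\dots,f_n)\|_2\le\prod_{i=1}^n\Big(2nB+g\!\int_0^\pi\!|f_i|\Big).
\]
\end{lem}

\begin{proof}
We have $\mathcal K(x,x)\le2g$. By Hadamard's inequality, the $n$-point intensity with respect to the Lebesgue measure is at most $(2g/\pi)^n\le g^n$. This gives the first claim.

Let $0\le f\le B$ and $s=g\int_0^\pi f$. Expand $R(f)^m$ according to which indices coincide. There are at most $\binom mjm^{m-j}$ partitions of $m$ elements into $j$ blocks, and by the first claim each contributes at most $B^{m-j}s^j$ to the expected value. Hence $\|R(f)\|_m\le mB+s$. Now use $|R(f_1,\dots,f_n)|\le\prod_iR(|f_i|)$ and H\"older's inequality with $m=2n$.
\end{proof}

The next estimate is known. It combines Soshnikov's cumulant formula \cite{SO} with an argument of Breuer and Duits \cite{BD}.

\begin{lem}\label{cumulantlemma}
For a bounded measurable real $f$ and $m\ge2$, the $m$th cumulant of $R(f)$ under $\PP_G$ is $O_m(\|f\|_\infty^{m-2}\Var_GR(f))$.
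\end{lem}

\begin{proof}
Regard $f$ as a multiplication operator. For small $t$,
\[
\log\E_Ge^{tR(f)}=\sum_{j\ge1}\frac{(-1)^{j+1}}j\Tr\big(\Pi(e^{tf}-1)\Pi\big)^j.
\]
With the inner projections deleted, the series would sum to $t\Tr(\Pi f\Pi)$. The $m$th cumulant is therefore a linear combination, with coefficients depending only on $m$, of the differences
\[
\Tr(\Pi f^{m_1}\Pi\cdots\Pi f^{m_j}\Pi)-\Tr(\Pi f^m\Pi),\qquad m_1+\dots+m_j=m,\quad m_i\ge1.
\]
Delete the inner projections one at a time. Deleting the one between $f^a$ and $f^b$ changes the trace by at most $\|f\|_\infty^{m-a-b}v_av_b$, where $v_a$ is the Hilbert--Schmidt norm of $(I-\Pi)f^a\Pi$. Finally,
\[
v_a^2=\frac1{2\pi^2}\iint(f(x)^a-f(y)^a)^2\mathcal K(x,y)^2\,dx\,dy\le a^2\|f\|_\infty^{2a-2}\Var_GR(f).\qedhere
\]
\end{proof}

We have $p_k=R(2\cos(k\,\cdot))$ and $2\cos(kx)\varphi_a=\varphi_{a+k}+\varphi_{a-k}$. For $k,l\ge1$ this gives $\E_Gp_k=-\one_{\{k\le N,\ k\text{ even}\}}$ and
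\[
\Cov_G(p_k,p_l)=\sum_{1\le a\le g<b}\big(\one_{\{b-a=k\}}-\one_{\{b+a=k\}}\big)\big(\one_{\{b-a=l\}}-\one_{\{b+a=l\}}\big).
\]
Thus $|\Cov_G(p_k,p_l)|\le1$ for $k\ne l$, while $\Var_Gp_k\le k$ and
\[
e_k:=\E_Gp_k^2=\min\{k,N\}-\one_{\{g<k\le N\}}+\one_{\{k\le N,\ k\text{ even}\}}.
\]
As in \cite{BO}, we get $2\sum_ke_k/k^2=2\log N+c_0+O(1/N)$. By \eqref{fourier}, every $A\in G$ satisfies
\begin{equation}\label{centered}
Y=2\sum_{k=1}^\infty\frac{p_k^2-e_k}{k^2}+O\Big(\frac1N\Big).
\end{equation}

\begin{lem}\label{haarquadratic}
Let $K\ge1$, and let $(w_k)_{k\ge1}$ be a finitely supported real sequence with $|w_k|\le\max\{k,K\}^{-2}$. Then $\|\sum_kw_k(p_k^2-e_k)\|_4\ll K^{-1/8}$.
\end{lem}

\begin{proof}
Split the sum into the ranges $k\le K$ and $2^{j-1}K<k\le2^jK$, $j\ge1$. It is enough to show that $\|Q\|_4\ll L^{-1/8}$ whenever $Q=\sum_{k\le L}w_k(p_k^2-e_k)$ with $|w_k|\le4L^{-2}$.

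By Lemma \ref{cumulantlemma} and polarization, all joint cumulants of order $2\le m\le12$ of the $p_k$ with $k\le L$ are $O(L)$. Writing $m_k=\E_Gp_k$, we obtain
\[
\begin{split}
\Cov_G(p_k^2,p_l^2)={}&\cum(p_k,p_k,p_l,p_l)+2m_k\cum(p_k,p_l,p_l)+2m_l\cum(p_k,p_k,p_l)\\
&+2\Cov_G(p_k,p_l)^2+4m_km_l\Cov_G(p_k,p_l)\ll L+L^2\one_{\{k=l\}}.
\end{split}
\]
Hence $\|Q\|_2^2\ll1/L$. The cumulant bounds also give $\|p_k\|_{12}\ll\sqrt L$, so $\|Q\|_6\ll1$. Therefore $\|Q\|_4^4\le\|Q\|_2\|Q\|_6^3\ll L^{-1/2}$.
\end{proof}

\subsection{Traces of small powers}

The letter $P$ denotes a monic irreducible polynomial, $|f|=q^{\deg f}$, and $\Lambda$ is the von Mangoldt function. Sums over polynomials run over monic ones. Recall that $\sum_{\deg f=k}\Lambda(f)=q^k$. Thus the number $\pi_k$ of primes of degree $k$ satisfies $q^k/2\le k\pi_k\le q^k$ and $k\pi_k=q^k+O(q^{k/2})$. Taking the logarithm of the Euler product gives
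\[
p_k(\Theta_D)=-q^{-k/2}\sum_{\deg f=k}\Lambda(f)\chi_D(f).
\]
Let $\eta(P)$ be independent symmetric random variables in $\{-1,0,1\}$ with $\PP(\eta(P)=0)=1/(|P|+1)$. Extend $\eta$ completely multiplicatively, and put
\[
Z_k=-q^{-k/2}\sum_{\deg f=k}\Lambda(f)\eta(f),\qquad \Gamma_k=\sqrt kX_k-\one_{\{k\text{ even}\}}.
\]
Then $\xi=2\sum_k(\Gamma_k^2-\E\Gamma_k^2)/k^2$, and $\E\Gamma_k^2=e_k$ for $k\le g$. The following lemma is a standard application of the squarefree sieve, cf.\ \cite{FR,KR}.

\begin{lem}\label{sievelemma}
For all $r,k_1,\dots,k_r\ge1$,
\[
\E_q\,p_{k_1}\cdots p_{k_r}=\E\,Z_{k_1}\cdots Z_{k_r}+O(q^{k_1+\dots+k_r-g}).
\]
\end{lem}

\begin{proof}
Let $n=2g+1$. After expanding the product, it is enough to prove that $\E_q\chi_D(f)=\E\eta(f)+O(q^{(m-n)/2})$ for every monic $f$ of degree $m$. We may assume that $m\le n$. By M\"obius inversion,
\[
\sum_{D\in\mathcal H}\chi_D(f)=\sum_{(E,f)=1}\mu(E)\sum_{\deg B=n-2\deg E}(B/f).
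\]
If $n-2\deg E\ge m$, the inner sum is $q^n|E|^{-2}a_f$. Here $a_f=\prod_{P\mid f}(1-|P|^{-1})$ if $f$ is a square, and $a_f=0$ otherwise. For the remaining $E$, the inner sum is at most $q^n|E|^{-2}$ in absolute value, and the sum of $|E|^{-2}$ over these $E$ is $O(q^{(m-n)/2})$. Now use $|\mathcal H|=q^n(1-1/q)$ and
\[
\sum_{(E,f)=1}\frac{\mu(E)}{|E|^2}=\Big(1-\frac1q\Big)\prod_{P\mid f}(1-|P|^{-2})^{-1}.
\]
The main term of $\E_q\chi_D(f)$ is thus $a_f\prod_{P\mid f}(1-|P|^{-2})^{-1}=\E\eta(f)$.
\end{proof}

\begin{lem}\label{couplinglemma}
We have $\|Z_k\|_p\ll\sqrt{pk}$ for all $p\ge2$. The sequences $(Z_k)$ and $(\Gamma_k)$ can be coupled so that for all $k\ge1$,
\[
\|Z_k-\Gamma_k\|_4\ll kq^{-k/48},\qquad \|Z_k^2-\Gamma_k^2\|_2\ll k^2q^{-k/48}.
\]
\end{lem}

\begin{proof}
The primes of degree $k$ contribute $Z_k'=-kq^{-k/2}\sum_{\deg P=k}\eta(P)$ to $Z_k$. If $k$ is even, the contribution of the squares of primes lies in $[-1,0]$ and has mean $-1+O(q^{-k/4})$. Higher powers contribute $O(q^{-k/6})$. Hence $Z_k-Z_k'=O(1)$, and Khintchine's inequality gives the first claim.

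The $Z_k'$ are independent and have variance $k(1+O(q^{-k/2}))$. By the $L^1$ Berry--Esseen theorem \cite{GS}, the $L^1$ distance between the distribution function of the standardized $Z_k'$ and the standard Gaussian one is $O(\pi_k^{-1/2})$. Using quantile couplings, independently for each $k$, we get $\|Z_k'-\sqrt kX_k\|_1\ll kq^{-k/2}$. Therefore $\|Z_k-\Gamma_k\|_1\ll kq^{-k/6}$. The remaining claims follow from $\|W\|_4\le\|W\|_1^{1/8}\|W\|_7^{7/8}$ and $\|Z_k^2-\Gamma_k^2\|_2\le\|Z_k-\Gamma_k\|_4\|Z_k+\Gamma_k\|_4$.
\end{proof}

\subsection{Homology of braid groups}

Given a partition $\lambda$ with at most $g$ parts, let $V_\lambda(g)$ be the irreducible representation of $\mathrm{Sp}_{2g}$ with highest weight $\lambda$, and let $\psi_\lambda$ be its character on $G$. Put $V_\lambda(g)=0$ if $\lambda$ has more than $g$ parts. The braid group $B_{2g+1}$ acts on $V_\lambda(g)$ through the monodromy of the family $y^2=D(x)$. Set
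\[
b_i(\lambda,g)=\dim H_i(B_{2g+1};V_\lambda(g)).
\]
We collect the known results that we need.

\begin{thm}[\cite{BDPW,MPPRW}]\label{homologytheorem}
Let $g\ge1$, and let $\lambda$ be a nonempty partition.
\begin{enumerate}
\item[(i)] If $q$ is odd and $\lambda$ has at most $g$ parts, then $|\E_q\psi_\lambda|\le\frac q{q-1}\sum_{i\ge0}b_i(\lambda,g)q^{-i/2}$.
\item[(ii)] We have $b_0(\lambda,g)=0$ and $\sum_ib_i(\lambda,g)\le4^g\dim V_\lambda(g)$.
\item[(iii)] The number $b_i(\lambda,g)$ does not depend on $g$ in the range $g\ge17(i+1)$.
\item[(iv)] This stable value is zero if $|\lambda|>4i$.
\end{enumerate}
\end{thm}

Part (i) is the Grothendieck--Lefschetz formula combined with Deligne's bound and the comparison of \'etale and singular homology, see \cite[Section 11.3]{BDPW}. In (ii), the vanishing holds because the monodromy group has finite index in $\mathrm{Sp}_{2g}(\mathbb Z)$ \cite{AC}, and so is Zariski dense. The upper bound comes from the $4^g$ cells of the Fuks decomposition, see \cite[Lemma 11.3.13]{BDPW}. Part (iii) is \cite[Proposition 1.5]{MPPRW}, according to which the stabilization map from $n$ to $n+1$ strands is an isomorphism in degrees $i\le(n-35)/34$, for all $\lambda$. Part (iv) is the stable vanishing statement in \cite[Theorem 7.0.2]{BDPW}. It can also be read off from the generating series in \cite[Theorem 1.1.6]{BDPW}. Passing from Schur functors to the $V_\lambda$ removes the factor $\mathrm{Exp}(h_2)$, and in the remaining series the coefficient of $z^i$ has degree at most $4i$.

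\section{Comparison with the Haar measure}

\begin{proof}[Proof of Theorem \ref{comparisontheorem}]
Let $X=q^\kappa$. We may assume that $X>2$, since otherwise $F$ is constant.

We first determine which characters occur in $F$. To a partition $\lambda$ with at most $g$ parts, attach the distinct positive integers $\ell_j=\lambda_j+g+1-j$, $1\le j\le g$. Let $d=d(\lambda)$ be the number of diagonal boxes in its Young diagram. Since $\ell_j>g$ is equivalent to $\lambda_j\ge j$, it holds precisely for $j\le d$. Define
\[
h(\lambda)=\prod_{j:\ \ell_j>g}\Big(1+\frac{\ell_j}g\Big).
\]
Then $h(\emptyset)=1$ and $h(\lambda)\ge2^{d(\lambda)}$. The Weyl character formula reads
\[
\psi_\lambda=\frac{\det(\sin(\ell_j\theta_m))_{j,m=1}^g}{\det(\sin((g+1-j)\theta_m))_{j,m=1}^g}.
\]
Multiply the numerator by $p_k=\sum_m2\cos(k\theta_m)$, and use the identity $2\cos(k\theta)\sin(\ell\theta)=\sin((\ell+k)\theta)+\sin((\ell-k)\theta)$. We find that $p_k\psi_\lambda$ is a signed sum of characters $\psi_\mu$, where the set attached to $\mu$ arises from that of $\lambda$ by replacing one element $\ell$ by $|\ell\pm k|$. If $\ell\le g$, the new element contributes a factor at most $2+k/g$ to $h$. If $\ell>g$, the existing factor is multiplied by at most $1+k/g$. In both cases $h(\mu)\le(2+k/g)h(\lambda)$. By induction on the number of factors in \eqref{cross},
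\[
F=\E_GF+\sum_{\lambda\in\mathcal L}c_\lambda\psi_\lambda,\qquad \mathcal L=\{\lambda\ne\emptyset: h(\lambda)\le X\}.
\]
The characters are orthonormal, so $|c_\lambda|\le\sqrt{\Var_GF}$. It remains to prove that
\begin{equation}\label{charactersum}
\sum_{\lambda\in\mathcal L}|\E_q\psi_\lambda|\le q^{-1/4}.
\end{equation}

Next, we bound dimensions. For any $m\ge1$, the space $V_\lambda(m)$ is contained in the Schur functor $\mathbb S_\lambda(\mathbb C^{2m})$. The dimension of the latter is the number of semistandard tableaux of shape $\lambda$ with entries at most $2m$. Every box lies in one of the first $d$ rows or one of the first $d$ columns. A row is determined by its multiset of entries, and a column by its set of entries. Hence
\begin{equation}\label{dimension}
\dim V_\lambda(m)\le2^{2md}\prod_{j=1}^d\binom{\lambda_j+2m}{2m}.
\end{equation}

We claim that for every $i\ge1$,
\begin{equation}\label{betti}
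\sum_{\lambda\in\mathcal L}b_i(\lambda,g)\le X^{442i}.
\end{equation}
Put $m=17(i+1)\le34i$. Recall that $2^{d(\lambda)}\le X$ for all $\lambda\in\mathcal L$.

\medskip
\noindent\textbf{Case 1.} Suppose that $g<m$. Since $\lambda_j\le\ell_j$, we have $\binom{\lambda_j+2g}{2g}\le(e(1+\ell_j/g))^{2g}$. As $2e<8$, the bound \eqref{dimension} in genus $g$ yields
\[
\dim V_\lambda(g)\le\big((2e)^dh(\lambda)\big)^{2g}\le X^{8g}\qquad(\lambda\in\mathcal L).
\]
All the $\ell_j$ are at most $gX$, so $|\mathcal L|\le\binom{\lfloor gX\rfloor}g\le(eX)^g\le X^{3g}$. By Theorem \ref{homologytheorem} (ii), the left side of \eqref{betti} is at most $4^gX^{11g}\le X^{13g}\le X^{442i}$.

\medskip
\noindent\textbf{Case 2.} Suppose that $g\ge m$. By Theorem \ref{homologytheorem} (iii) and (iv), we have $b_i(\lambda,g)=b_i(\lambda,m)$, and only partitions with $|\lambda|\le4i$ contribute. There are at most $2^{4i}$ nonempty partitions of this size. For those in $\mathcal L$, \eqref{dimension} gives
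\[
\dim V_\lambda(m)\le2^{4md+|\lambda|}\le2^{4i}X^{4m}.
\]
Applying Theorem \ref{homologytheorem} (ii) in genus $m$, we see that the left side of \eqref{betti} is at most $2^{8i}4^mX^{4m}\le X^{8i+6m}\le X^{212i}$.

\medskip
This proves \eqref{betti}. Since $q^{1/2}=X^{1000}$ and $b_0(\lambda,g)=0$, Theorem \ref{homologytheorem} (i) now gives
\[
\sum_{\lambda\in\mathcal L}|\E_q\psi_\lambda|\le\frac32\sum_{i=1}^\infty X^{-558i}\le3X^{-558}\le X^{-500}=q^{-1/4},
\]
which is \eqref{charactersum}.
\end{proof}

\section{Asymptotics of the expected value and the variance}

For bounded $g$ we have $Y=O(1)$, and Theorems \ref{meantheorem} and \ref{limittheorem} are trivial. In this section and the next we thus assume that $g\ge16$. Set
\[
M=\begin{cases}\lfloor gq^{\kappa/4}/3\rfloor&\text{if }q^{\kappa/4}\ge3,\\ \lfloor g/8\rfloor&\text{otherwise.}\end{cases}
\]
In both cases $M\ge\lfloor g/8\rfloor$ and $N/M\ll q^{-\kappa/4}$.

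\begin{lem}\label{middlelemma}
Let $K\ge1$, and let $Q=\sum_{k=1}^Mw_k(p_k^2-e_k)$ with real coefficients satisfying $|w_k|\le\max\{k,K\}^{-2}$. Then $\|Q\|_{2,q}\ll K^{-1/8}$.
\end{lem}

\begin{proof}
If $q^{\kappa/4}\ge3$, then $2+M/g\le q^{\kappa/4}$, so $Q^2\in\mathcal P(q^\kappa)$. Theorem \ref{comparisontheorem} and Lemma \ref{haarquadratic} give
\[
\E_qQ^2\le\|Q\|_2^2+q^{-1/4}\|Q\|_4^2\ll K^{-1/4}.
\]

Otherwise $4M\le g/2$. Let $Q_Z$ and $Q_\Gamma$ be obtained from $Q$ by replacing $p_k$ with $Z_k$ and $\Gamma_k$, respectively. By Lemma \ref{sievelemma},
\[
|\E_qQ^2-\E Q_Z^2|\ll q^{-g/2}\Big(\sum_{k\le M}|w_k|(1+e_k)\Big)^2\ll q^{-g/2}g^4K^{-4}\ll K^{-4}.
\]
Lemma \ref{couplinglemma} gives $\|Q_Z-Q_\Gamma\|_2\ll K^{-2}$. The terms of $Q_\Gamma$ are independent and centered, so $\E Q_\Gamma^2\ll\sum_kk^2w_k^2\ll1/K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{paircorollary}]
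Only $|k|\le M$ contribute, and $N^{-2}\phi(k/N)\ll_{q,\phi}M^{-2}$. By Lemma \ref{middlelemma} with $K=M$, we may replace $p_k^2$ by $e_{|k|}$ for $k\ne0$, with an error that tends to zero in mean square. The term $k=0$ equals $\phi(0)$. Since $e_k=\min\{k,N\}+O(1)$, the other terms form a Riemann sum for the integral, up to $o(1)$.
\end{proof}

For $k>M$ we have no asymptotic formula. We use positivity instead, in the way that Goldston \cite{GO} bounded averages of Montgomery's pair correlation function.

\begin{lem}\label{taillemma}
Every $A\in G$ satisfies
\[
\sum_{k>M}\frac{p_k^2}{k^2}\ll\frac1{M^2}\Big(N^2+\sum_{k=1}^Mp_k^2\Big).
\]
\end{lem}

\begin{proof}
Let $e^{ix_1},\dots,e^{ix_N}$ be the eigenvalues, and let $\mathcal F(x)=\sum_{|j|\le M}(1-\frac{|j|}{M+1})e^{ijx}\ge0$ be the Fej\'er kernel. For every integer $m$,
\[
\sum_{|j|\le M}\Big(1-\frac{|j|}{M+1}\Big)p_{m+j}^2=\sum_{a,b=1}^Ne^{im(x_a-x_b)}\mathcal F(x_a-x_b).
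\]
The right side is largest at $m=0$. Hence the sum of $p_k^2$ over any $M$ consecutive integers is at most $2(N^2+2\sum_{k=1}^Mp_k^2)$. Apply this to the ranges $jM<k\le(j+1)M$, $j\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meantheorem}]
Let $T=\min\{q,g\}$ and $K=\lfloor T^{1/4}\rfloor$. Then $1\le K\le\lfloor g/8\rfloor\le M$. Put
\[
Y_K=2\sum_{k=1}^K\frac{p_k^2-e_k}{k^2},\qquad \xi_K=2\sum_{k=1}^K\frac{\Gamma_k^2-e_k}{k^2}.
\]
By Lemma \ref{middlelemma}, the terms $K<k\le M$ in \eqref{centered} contribute $O(K^{-1/8})$ in the norm $\|\cdot\|_{2,q}$. Lemma \ref{taillemma}, the bound $e_k\le N+1$, and Lemma \ref{middlelemma} with $M$ in place of $K$ give
\[
\Big\|\sum_{k>M}\frac{p_k^2-e_k}{k^2}\Big\|_{2,q}\ll\frac{N^2}{M^2}+\frac NM+M^{-1/8}\ll q^{-\kappa/4}+K^{-1/8}.
\]
We also have $\|\xi-\xi_K\|_2\ll K^{-1/2}$ by independence. Therefore
\begin{equation}\label{truncation}
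\|Y-Y_K\|_{2,q}\ll T^{-\kappa/4},\qquad\|\xi-\xi_K\|_2\ll T^{-1/8}.
\end{equation}
By Lemma \ref{sievelemma}, replacing $p_k$ by $Z_k$ changes the first two moments of $Y_K$ by $O(K^2q^{-g/2})$. By Lemma \ref{couplinglemma}, the resulting variable is within $O(q^{-1/48})$ of $\xi_K$ in $L^2$. Together with \eqref{truncation}, this shows that
\[
\E_qY=O(T^{-\kappa/4}),\qquad\E_qY^2=\sigma_0+O(T^{-\kappa/4}),
\]
as claimed.
\end{proof}

\section{The limit law}

The variable $\xi$ has only an exponential upper tail, which makes a direct use of moments inefficient. We work instead with the square root of the uncentered sum.

\begin{proof}[Proof of Theorem \ref{limittheorem}]
We keep $T$, $K$, $Y_K$ and $\xi_K$ from the previous proof, and we may assume that $T$ is large. Let
\[
V=\Big(2\sum_{k=1}^K\frac{p_k^2}{k^2}\Big)^{1/2},
\]
and define $V_Z$ and $V_\Gamma$ by replacing $p_k$ with $Z_k$ and $\Gamma_k$, respectively. We have $2K^2\le g/2$ and $2\sum_kk^{-2}<4$. For $1\le j\le K$, Lemmas \ref{sievelemma} and \ref{couplinglemma} and Minkowski's inequality thus give
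\[
|\E_qV^{2j}-\E V_Z^{2j}|\ll4^jq^{-g/2},\qquad \E V_Z^{2j}\le(Cj\log K)^j.
\]
The Taylor polynomial of $\cos y$ of degree $2K-2$ has error at most $y^{2K}/(2K)!$. For $|t|\le U:=T^{1/100}$ we deduce that
\[
|\E_q\cos(tV)-\E\cos(tV_Z)|\ll q^{-g/2}(\cosh(2t)-1)+\Big(\frac{Ct^2\log K}K\Big)^K\ll t^2T^{-1/5}.
\]
Moreover, $\E|V_Z-V_\Gamma|\le\sqrt2\sum_k\|Z_k-\Gamma_k\|_1/k\ll q^{-1/48}$. Hence
\begin{equation}\label{cosine}
|\E_q\cos(tV)-\E\cos(tV_\Gamma)|\ll|t|\,T^{-1/48}\qquad(|t|\le U).
\end{equation}

The variable $2\Gamma_1^2+\Gamma_2^2/2$ is the squared norm of a nondegenerate Gaussian vector in the plane. It therefore has a density $f(y)\ll e^{-cy}\one_{\{y\ge0\}}$. In particular, $\xi$ has a bounded density. Let $W$ be the sum of the other terms of $V_\Gamma^2$. The density of $V_\Gamma$ at $v\ge0$ is
\[
2v\,\E f(v^2-W)\ll\E\sup_{y\ge0}\sqrt{W+y}\,e^{-cy}\ll1+\sqrt{\E W}\ll\sqrt{\log K}.
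\]

Multiply $V$ and $V_\Gamma$ by independent uniform random signs. The characteristic functions of the products are the two terms in \eqref{cosine}. Esseen's smoothing inequality gives
\[
\sup_{x\ge0}|\PP_q(V\le x)-\PP(V_\Gamma\le x)|\ll UT^{-1/48}+\frac{\sqrt{\log K}}U\ll T^{-1/101}.
\]
The variables $Y_K$ and $\xi_K$ are obtained from $V^2$ and $V_\Gamma^2$ by subtracting the same constant, so their distribution functions obey the same bound. By \eqref{truncation}, Chebyshev's inequality and the bounded density of $\xi$, for every $\varepsilon>0$,
\[
\sup_x|\PP_q(Y\le x)-\PP(\xi\le x)|\ll T^{-1/101}+\varepsilon+\varepsilon^{-2}T^{-\kappa/2}.
\]
Choosing $\varepsilon=T^{-\kappa/6}$ finishes the proof.
\end{proof}

\section{Local statistics}

\subsection{Level densities}

Approximating each of the $n$ indicator functions to the same high accuracy would violate \eqref{cross}. We use the sparse tensor product construction of Smolyak \cite{SM}, with majorants for all error terms.

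\begin{proof}[Proof of Theorem \ref{leveltheorem}]
We show that if $3^n\le q^{\kappa/2}$, then
\begin{equation}\label{levelbound}
|\E_qR(\one_{I_1},\dots,\one_{I_n})-\E_GR(\one_{I_1},\dots,\one_{I_n})|\le C^nq^{-\kappa/4}\prod_{i=1}^n(n+g|I_i|).
\end{equation}
This implies the theorem for all sufficiently small $\delta$.

For any arc of $\mathbb R/2\pi\mathbb Z$ and any $m\ge1$, Selberg's polynomials \cite[Chapter 1]{MO} are a majorant and a minorant of its indicator function. They are real trigonometric polynomials of degree at most $m$, and their difference has mean $2/(m+1)$. If $I\subseteq[0,\pi]$ is an interval, then $I\cup(-I)$ is a disjoint union of at most two arcs. Adding the corresponding polynomials and taking even parts, we obtain for each $j\ge0$ cosine polynomials $S_j^\pm$ of degree at most $2^jg$ such that
\[
S_j^-\le\one_I\le S_j^+\quad\text{on }[0,\pi],
\]
and $v_j=S_j^+-S_j^-$ has mean at most $4/(2^jg+1)$. As $v_j\ge0$, its Fourier coefficients are bounded by its mean, so $v_j\le8$. Define
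\[
d_0=S_0^+,\quad u_0=S_0^++v_0,\qquad d_j=S_j^+-S_{j-1}^+,\quad u_j=v_j+v_{j-1}\quad(j\ge1),
\]
and $\rho_j=\one_I-S_j^+$. The cosine polynomials $d_j$ and $u_j$ have degree at most $2^jg$. On $[0,\pi]$ we have
\begin{equation}\label{majorants}
\one_I\le u_0,\qquad\max\{|d_j|,|\rho_j|\}\le u_j\le17,\qquad g\int_0^\pi u_j\ll2^{-j}(1+g|I|).
\end{equation}
Write $d_{i,j}$, $u_{i,j}$, $\rho_{i,j}$ for these functions when $I=I_i$.

Let $L=\lfloor(\kappa/2)\log_2q\rfloor$. For $m=1,\dots,n$ in turn, substitute
\[
\one_{I_m}=\sum_{j_m=0}^{L_m}d_{m,j_m}+\rho_{m,L_m},\qquad L_m=L-j_1-\dots-j_{m-1},
\]
in those terms that do not yet contain a factor $\rho$. This gives the identity
\[
\bigotimes_{i=1}^n\one_{I_i}=\sum_{j_1+\dots+j_n\le L}\bigotimes_{i=1}^nd_{i,j_i}
+\sum_{m=1}^n\ \sum_{j_1+\dots+j_m=L}\ \bigotimes_{i<m}d_{i,j_i}\otimes\rho_{m,j_m}\otimes\bigotimes_{i>m}\one_{I_i}.
\]
By \eqref{majorants}, we therefore have $|R(\one_{I_1},\dots,\one_{I_n})-F|\le E$ everywhere on $G$, where
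\[
F=\sum_{j_1+\dots+j_n\le L}R(d_{1,j_1},\dots,d_{n,j_n}),\qquad
E=n\sum_{j_1+\dots+j_n=L}R(u_{1,j_1},\dots,u_{n,j_n}).
\]

If $f_i$ is a cosine polynomial of degree at most $m_i$, then $R(f_1,\dots,f_n)\in\mathcal P(\prod_i(2+m_i/g))$. Indeed, inclusion--exclusion expresses it as a linear combination of products $\prod_BR(\prod_{i\in B}f_i)$, where $B$ runs over the blocks of a partition of $\{1,\dots,n\}$. The factor for $B$ is a linear combination of $1$ and the $p_k$ with $k\le\sum_{i\in B}m_i$. Such $k$ satisfy $2+k/g\le\prod_{i\in B}(2+m_i/g)$.

It follows that $F,E\in\mathcal P(3^n2^L)\subseteq\mathcal P(q^\kappa)$. By Theorem \ref{comparisontheorem}, the left side of \eqref{levelbound} is at most
\[
|\E_qF-\E_GF|+\E_qE+\E_GE\le2\E_GE+q^{-1/4}(\|F\|_2+\|E\|_2).
\]
The number of nonnegative integer vectors with $j_1+\dots+j_n\le L$ is at most
\[
2^{L/2}\Big(\sum_{j\ge0}2^{-j/2}\Big)^n\le4^n2^{L/2}.
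\]
Hence Lemma \ref{momentlemma} and \eqref{majorants} give
\[
\E_GE\le C^n2^{-L/2}\prod_{i=1}^n(1+g|I_i|),\qquad\|F\|_2+\|E\|_2\le C^n2^{L/2}\prod_{i=1}^n(n+g|I_i|).
\]
Since $2^{L/2}\asymp q^{\kappa/4}$, this proves \eqref{levelbound}.
\end{proof}

\subsection{Gap probabilities and spacings}

\begin{proof}[Proof of Theorem \ref{spacingtheorem} (i)]
We may assume that $q$ is large and that the two intervals are disjoint. Let $r=\lfloor c\log q\rfloor$ with a small $c>0$, and let $\mathcal N=R(\one_J)$ be the number of angles in $J$.

Suppose first that $g|J|\le r/10$. Bonferroni's inequality states that
\[
\Big|\one_{\{\mathcal N=0\}}-\sum_{n=0}^{r-1}(-1)^n\binom{\mathcal N}n\Big|\le\binom{\mathcal N}r.
\]
We have $n!\binom{\mathcal N}n=R(\one_J,\dots,\one_J)$. By multilinearity and \eqref{levelbound}, for $1\le n\le r$,
\[
\Big|\E_q\binom{\mathcal N}n-\E_G\binom{\mathcal N}n\Big|\le C^nq^{-\kappa/4}\frac{(2n+g|J|)^n}{n!}\le C^re^{3r}q^{-\kappa/4}.
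\]
Lemma \ref{momentlemma} gives $\E_G\binom{\mathcal N}r\le(r/10)^r/r!\le(e/10)^r$. Therefore
\[
|\PP_q(\mathcal N=0)-\PP_G(\mathcal N=0)|\le rC^re^{3r}q^{-\kappa/4}+2(e/10)^r.
\]
If $c$ is small enough, this is $O(q^{-c'})$ with some $c'>0$.

If $g|J|>r/10$, choose a union $J'\subset J$ of at most two intervals with $g|J'|=r/10$. We have $\mathcal K(x,x)=g-\sum_{a\le g}\cos(2ax)$, and the partial sums of $\sum_a\sin(2ax)/a$ are uniformly bounded. Thus $\Tr(\Pi\one_{J'}\Pi)=r/(10\pi)+O(1)$, and
\[
\PP_G(\text{no }\theta_j\text{ lies in }J')=\det(I-\Pi\one_{J'}\Pi)\le e^{-\Tr(\Pi\one_{J'}\Pi)}\ll e^{-r/(10\pi)}.
\]
By the first case, the corresponding probability under $\PP_q$ is $O(e^{-r/(10\pi)}+q^{-c'})$. The probabilities for $J$ are no larger than those for $J'$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spacingtheorem} (ii)]
We use two facts from random matrix theory. The measure $\nu$ has mean $1$ and a bounded density. Further, Katz and Sarnak \cite[Theorem 1.2.6]{KS} proved that $\E_G\disc(A)\ll_\varepsilon g^{\varepsilon-1/6}$ for every $\varepsilon>0$; the conventions at the endpoints of $[0,\pi]$ do not affect this bound. Let $0<c\le1/7$ be an exponent for which part (i) holds. Let $T=\min\{q,g\}$, which we may assume to be large, and put $h=1/\lceil T^{c/6}\rceil$.

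Set $\theta_0=0$ and $\theta_{g+1}=\pi$, so that $s_j$ is defined for $0\le j\le g$. Let
\[
\tau_A(s)=\frac1g\#\{0\le j\le g:s_j>s\},\qquad\tau(s)=\nu((s,\infty)).
\]
Then $\sup_{s\ge0}|\tau_A(s)-\tau(s)|=\disc(A)+O(1/g)$. For every $s\ge0$,
\begin{equation}\label{voidaverage}
\int_s^\infty\tau_A(x)\,dx=\frac1g\sum_{j=0}^g(s_j-s)^+=\frac1\pi\int_0^{(\pi-\pi s/g)^+}\one_{\{\text{no }\theta_j\text{ lies in }(t,\,t+\pi s/g)\}}\,dt.
\end{equation}
Let $\Psi_A(s)$ and $\Psi(s)$ be the averages of $\tau_A$ and $\tau$ over $[s,s+h]$. By \eqref{voidaverage}, the first two moments of $\Psi_A(s)$ are integrals of the probabilities in part (i), against signed measures of total variation $O(h^{-2})$. Hence, uniformly in $s\ge0$,
\begin{equation}\label{psibound}
\E_q(\Psi_A(s)-\Psi(s))^2=\E_G(\Psi_A(s)-\Psi(s))^2+O(h^{-2}q^{-c})\ll g^{-1/7}+h^{-2}q^{-c}.
\end{equation}

The function $\tau_A$ is nonincreasing. For $ih\le s\le(i+1)h$ and $i\ge1$ we thus have
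\[
\Psi_A((i+1)h)\le\tau_A(s)\le\Psi_A((i-1)h).
\]
For $i=0$ the lower bound still holds, and we use the upper bound $\tau_A\le1+1/g$. For $s\ge1/h$ we use $0\le\tau_A(s)\le\Psi_A(1/h-h)$. The function $\tau$ is Lipschitz, with $\tau(0)=1$ and $\tau(s)\le1/s$. It follows that
\[
\disc(A)\ll h+\frac1g+\max_{0\le i\le h^{-2}}|\Psi_A(ih)-\Psi(ih)|.
\]
Bounding the maximum by the square root of the sum of squares and using \eqref{psibound}, we obtain
\[
\E_q\disc(A)\ll h+\frac1g+h^{-2}T^{-c/2}\ll T^{-c/6},
\]
as claimed.
\end{proof}

\end{document}
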